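\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[titletoc,title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\BB{\mathbb B}
\def\ii{\mathrm i}
\def\tr{\mathrm{tr}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Online Inference for Stochastic Gradient Descent with Dropout at Arbitrary Constant Learning Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies averaged stochastic gradient descent (SGD) with dropout in linear regression, with no upper bound on the constant learning rate. Li, Schmidt-Hieber and Wu (2024) proved a quenched central limit theorem and justified online batch-means confidence intervals for learning rates that give contraction in mean square. We show that the same intervals, at any confidence level of at least $92\%$, remain asymptotically valid for every positive learning rate if the design has a bounded density, and for almost every learning rate for general connected designs. This includes learning rates at which the iterates have infinite stationary variance, infinite stationary mean, or no stationary distribution. In the stationary case we identify the limit of the studentized average. It is standard normal up to and including the mean-square stability threshold, and a self-normalized symmetric stable law beyond it. In the nonstationary case the studentized average is asymptotically bounded by $\sqrt2$. We also give online joint confidence regions with asymptotically exact coverage throughout the stationary case.
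\end{abstract}

\noindent\textbf{\textit{Keywords:}} stochastic gradient descent, dropout regularization, online inference, self-normalization, products of random matrices

\section{Introduction}

Dropout trains a model while randomly switching off some of its units, each unit being retained with probability $p$ (Srivastava et al., 2014). Averaging the loss over the masks produces a weighted $\ell^2$-penalty (Wager et al., 2013). The algorithm itself does not perform this averaging, and with a constant learning rate the masks leave fluctuations that persist in the limit (Clara et al., 2024).

Li, Schmidt-Hieber and Wu (2024), henceforth LSW, developed an inference theory for these fluctuations in linear regression. They showed that the Ruppert--Polyak average of SGD with dropout is asymptotically normal from every initial point, and they studentized it by a batch-means estimator that can be updated online. Their results require the learning rate $\alpha$ to lie below a bound that depends on fourth moments of the design.

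Some bound is necessary for a central limit theorem. Above a threshold $\alpha_*$ the stationary variance is infinite, and for still larger $\alpha$ the iterates diverge. There is then no long-run covariance matrix to estimate. Since $\alpha_*$ is unknown to the user, one would like to know what happens to the reported confidence interval when $\alpha$ is too large. We show that it keeps its coverage. The learning-rate bound can thus be removed, without any change to the procedure.

\textit{Contributions.} Let $\gamma$ be the Lyapunov exponent of the recursion. The following results hold for every $\alpha>0$ if the design has a bounded density, and outside a null set of learning rates for general designs satisfying Assumption~\ref{asm_design}.
\begin{itemize}
\item[(1)] Whenever $\gamma<0$, we find the quenched limit law of the studentized average (Theorem~\ref{thm_main}). It depends on the design, the noise, $p$ and $\alpha$ only through an index $\kappa\in(0,2]$. It is symmetric even if the design and the noise are skewed.
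\item[(2)] When $\gamma\ge0$, we prove that at most two batches carry essentially the whole sum of the iterates. The absolute studentized average tends to $1$ if $\gamma=0$ and is asymptotically at most $\sqrt2$ if $\gamma>0$ (Theorem~\ref{thm_main}).
\item[(3)] In all these cases the interval of LSW with nominal level $1-\omega\ge0.92$ has asymptotic coverage at least $1-\omega$. The coverage is exact for $\alpha\le\alpha_*$ (Corollary~\ref{cor_cover}).
\item[(4)] Flipping the signs of the batch sums gives joint confidence regions with asymptotically exact coverage whenever $\gamma<0$ (Theorem~\ref{thm_flip}). Neither $\kappa$ nor the convergence rate has to be estimated.
\end{itemize}
The proofs use dropout in two ways. Masks that retain one or two coordinates make the random matrix products strongly irreducible, even for discrete or collinear designs. The empty mask produces idle steps, which we use to exclude cancellation in the sum of the iterates when $\gamma\ge0$.

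Section~\ref{sec_model} introduces the model. Section~\ref{sec_asymp} describes the learning-rate regimes and the limit laws of the average. Section~\ref{sec_inf} contains the main theorem and its consequences for online inference. The proofs are in the Appendix.

\subsection{Background}

\textbf{Stability and heavy tails of SGD.} The exact mean-square threshold for least squares is known (D\'efossez and Bach, 2015; Mulayoff and Michaeli, 2024). Li et al.\ (2026) extend the moment-contraction approach to general losses, again under a step-size bound. G\"urb\"uzbalaban et al.\ (2021) found power-law tails and stable limits for SGD with Gaussian design, and Damek and Mentemeier (2024) studied these tails through irreducible and proximal matrices. We use the tail theorem of Guivarc'h and Le Page (2016a). Stable limits for sums along affine recursions are due to Gao et al.\ (2015) and Guivarc'h and Le Page (2016b), among others. Our Theorem~\ref{thm_avg}(i) is a result of this known type, proved in the form that the main theorem needs. For $\gamma=0$, Aoun et al.\ (2024) study recurrence of affine recursions.

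\noindent\textbf{Inference without finite variance.} Online batch means for SGD (Zhu et al., 2023; LSW) are justified by consistency for a finite covariance matrix. Blanchet et al.\ (2026) treat infinite-variance gradient noise with decreasing step sizes, using a different normalizer and subsampled critical values. The self-normalized limit below was found for independent summands by Logan et al.\ (1973) and LePage et al.\ (1981); see Matsui et al.\ (2026) for stationary time series. We compare it with the normal law by the inequality of Bakirov and Sz\'ekely (2006). The idea of using that inequality for robust inference, with a fixed number of groups, is due to Ibragimov and M\"uller (2010). Sign flipping for infinite-variance means was studied by Cavaliere et al.\ (2013). We are not aware of an earlier coverage guarantee for SGD that spans the stationary, critical and explosive regimes.

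\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_1,\ldots,e_d$ for the standard basis. For invertible $A$, set $N(A)=\max(\|A\|,\|A^{-1}\|)$. Weak convergence is denoted by $\Rightarrow$, and $\Phi$ is the standard normal distribution function. The dimension $d$ is fixed. Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line and never depend on the iteration number. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

\section{Dropout Regularization in SGD}\label{sec_model}

We observe $y_k=x_k^\top\beta^*+\epsilon_k$, where $x_k\in\RR^d$, $\EE\epsilon_k=0$ and $\EE\epsilon_k^2=1$. The dropout matrix $D_k$ is diagonal with independent $\mathrm{Bernoulli}(p)$ entries, $0<p<1$. The inputs $(D_k,x_k,\epsilon_k)$ are i.i.d., and their three components are independent. We omit the index for a generic copy. With $z_k=D_kx_k$, SGD with dropout and its average are
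\[
\breve\beta_k=\breve\beta_{k-1}+\alpha z_k(y_k-z_k^\top\breve\beta_{k-1}),\qquad \bar\beta_n=\frac1n\sum_{k=1}^n\breve\beta_k .
\]
The initial vector $\breve\beta_0$ is fixed and arbitrary, so all limit theorems are quenched.

\begin{assumption}[Moments and connected design]\label{asm_design}
For some $\delta>0$, $\EE|x|^{4+2\delta}+\EE|\epsilon|^{2+\delta}<\infty$. Moreover $d\ge2$, and the graph on $\{1,\ldots,d\}$ that joins $i\ne j$ when $\PP(e_i^\top x\ne0,\ e_j^\top x\ne0)>0$ is connected.
\end{assumption}

Connectedness holds if $x$ has a density, or if the model has an intercept and no covariate vanishes identically. If it fails, the recursion splits into separate recursions on groups of coordinates. For comparison, the covariance estimation theorem of LSW (their Theorem~8) assumes eighth moments.

The matrix $H=\EE[zz^\top]=p^2\EE[xx^\top]+p(1-p)\mathrm{Diag}(\EE[xx^\top])$ is positive definite. The target of the algorithm is the minimizer $\breve\beta=H^{-1}\EE[zy]$ of the dropout loss $\EE(y-z^\top\beta)^2$. The errors $\theta_k=\breve\beta_k-\breve\beta$ satisfy
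\begin{equation}\label{eq_rec}
\theta_k=A_k\theta_{k-1}+b_k,\qquad A_k=I_d-\alpha z_kz_k^\top,\qquad b_k=\alpha z_k(y_k-z_k^\top\breve\beta),
\end{equation}
with $\EE b=0$ and $\EE\|A\|^{2+\delta}+\EE|b|^{2+\delta}<\infty$. We put $S_n=\sum_{k=1}^n\theta_k=n(\bar\beta_n-\breve\beta)$.

The weakest form of the learning-rate condition of LSW is $\alpha<\alpha_0$, and the mean-square threshold is $\alpha_*$, where
\[
\frac1{\alpha_0}=\max_{u\ne0}\frac{\EE[|z|^2(z^\top u)^2]}{2u^\top Hu},\qquad
\frac1{\alpha_*}=\max_{Q=Q^\top\ne0}\frac{\EE(z^\top Qz)^2}{2\,\tr(HQ^2)} .
\]
The inequality $(z^\top Qz)^2\le|z|^2|Qz|^2$ gives $\alpha_0\le\alpha_*$. For $\alpha\ge\alpha_*$ we only exclude learning rates at which $A$ can be an exact reflection or is too often nearly singular.

\begin{definition}[Regular learning rate]
We call $\alpha>0$ regular if $\PP(\alpha|z|^2=2)=0$ and $\EE\big|1-\alpha|z|^2\big|^{-\tau}<\infty$ for some $\tau>0$.
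\end{definition}

\begin{assumption}[Learning rate]\label{asm_rate}
Either $\alpha<\alpha_*$, or $\alpha$ is regular.
\end{assumption}

\begin{lemma}[Range of regular learning rates]\label{lem_regular}
Under Assumption~\ref{asm_design}, Lebesgue-almost every $\alpha>0$ is regular. If $x$ has a bounded density, every $\alpha>0$ is regular. If $x$ takes finitely many values, all but finitely many $\alpha>0$ are regular.
\end{lemma}

\section{Asymptotic Properties at Large Learning Rates}\label{sec_asymp}

\subsection{Learning-Rate Regimes}\label{sec_regimes}

Let $G_{j,k}=A_k\cdots A_{j+1}$, with $G_{k,k}=I_d$, and let $G_k=G_{0,k}$. Define
\[
\gamma=\lim_{k\to\infty}k^{-1}\EE\log\|G_k\|,\qquad \varrho(s)=\lim_{k\to\infty}(\EE\|G_k\|^s)^{1/k}.
\]
Both limits are also infima over $k$. For regular $\alpha$, let $\mathcal T$ be the closed subsemigroup of $GL_d(\RR)$ generated by the support of $A$. It is \emph{strongly irreducible} if it preserves no finite union of nonzero proper subspaces. It is \emph{proximal} if one of its elements has a simple eigenvalue that exceeds all others in modulus.

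\begin{lemma}[Geometry of the dropout updates]\label{lem_geom}
Let Assumptions~\ref{asm_design} and~\ref{asm_rate} hold and $\alpha\ge\alpha_*$. Then $\mathcal T$ is strongly irreducible and proximal, and its only invariant closed convex cones are $\{0\}$ and $\RR^d$.
\end{lemma}

The statement about cones is the source of the symmetry in our limits. An SGD step can enlarge an error component only by overshooting, and overshooting reverses its sign.

\begin{lemma}[Stability index]\label{lem_index}
Let Assumptions~\ref{asm_design} and~\ref{asm_rate} hold. Then $\varrho(2)-1$ has the sign of $\alpha-\alpha_*$, and $\gamma<0$ if $\alpha\le\alpha_*$. If $\alpha>\alpha_*$ and $\gamma<0$, there is a unique $\kappa\in(0,2)$ with $\varrho(\kappa)=1$. Setting $\kappa=2$ for $\alpha\le\alpha_*$, we have $\varrho(s)<1$ for $0<s<\kappa$ whenever $\gamma<0$.
\end{lemma}

A stationary distribution exists exactly when $\gamma<0$ (Bougerol and Picard, 1992).

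\begin{remark}[The new regimes occur]
Suppose that $x$ has a bounded density. For $0<s<2$, $\varrho(s)$ is upper semicontinuous in $\alpha$ and less than one at $\alpha_*$. Hence $\gamma<0$ on an interval to the right of $\alpha_*$, and $\kappa\to2$ as $\alpha\downarrow\alpha_*$. Taking determinants gives $\gamma\ge d^{-1}\EE\log\big|1-\alpha|z|^2\big|$, which is positive for large $\alpha$.
\end{remark}

\subsection{Dropout with Ruppert--Polyak Averaging}\label{sec_avg}

For $\gamma<0$, put $a_n=\sqrt{n\log n}$ if $\alpha=\alpha_*$, and $a_n=n^{1/\kappa}$ otherwise.

\begin{theorem}[Quenched limit laws of averaged SGD dropout]\label{thm_avg}
Let Assumptions~\ref{asm_design} and~\ref{asm_rate} hold.
\begin{itemize}
\item[(i)] If $\gamma<0$, then $n(\bar\beta_n-\breve\beta)/a_n\Rightarrow Z$, where $\EE e^{\ii v^\top Z}=e^{-\Psi(v)}$, $\Psi(tv)=|t|^\kappa\Psi(v)$ for $t\in\RR$, and $\Psi(v)>0$ for $v\ne0$. The vector $Z$ is Gaussian for $\alpha\le\alpha_*$ and symmetric $\kappa$-stable for $\alpha>\alpha_*$.
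\item[(ii)] If $\gamma\ge0$ and $v\ne0$, then $|v^\top(\bar\beta_n-\breve\beta)|\ge\exp(n^{1/4})$ w.h.p.
\end{itemize}
\end{theorem}

Thus the $\sqrt n$ central limit theorem of LSW (their Theorem~6) holds precisely for $\alpha<\alpha_*$. Theorem~1.1 of Gao et al.\ (2015) has the same normalizations as part~(i). It assumes a moment of $\|A^{-1}\|$ of order greater than $\kappa$, which fails for Gaussian designs when $\kappa\ge1$, and it has an additional centering at $\kappa=1$. Our proof avoids that assumption and shows that no additional centering is needed.

\section{Online Inference at Arbitrary Learning Rates}\label{sec_inf}

Let $1=\eta_1<\eta_2<\cdots$ be integers with $\eta_{m+1}-\eta_m\asymp m^{\zeta-1}$ for some $\zeta>1$, for example $\eta_m=\lfloor m^\zeta\rfloor$. At time $n$, the nonempty sets $B_m=\{k\le n:\eta_m\le k<\eta_{m+1}\}$, $m=1,\ldots,M_n$, are the batches. Their sizes $\ell_m$ satisfy
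\begin{equation}\label{eq_blocks}
M_n\asymp n^{1/\zeta},\qquad \max_m\ell_m\asymp\ell_{M_n-1}\asymp n^{1-1/\zeta}.
\end{equation}
The online estimator of LSW is
\[
\hat\Sigma_n=\frac1n\sum_{m=1}^{M_n}\Delta_m\Delta_m^\top,\qquad \Delta_m=\sum_{k\in B_m}(\breve\beta_k-\bar\beta_n).
\]
Fix $v\ne0$ and let $t_\omega=\Phi^{-1}(1-\omega/2)$. The studentized average and the confidence interval are
\[
T_n=\frac{\sqrt n\,v^\top(\bar\beta_n-\breve\beta)}{(v^\top\hat\Sigma_nv)^{1/2}},\qquad
\mathrm{CI}_{\omega,n}=\Big[v^\top\bar\beta_n\pm t_\omega\big(v^\top\hat\Sigma_nv/n\big)^{1/2}\Big].
\]
The proofs show that $v^\top\hat\Sigma_nv>0$ w.h.p. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit Poisson process, and let $\varsigma_1,\varsigma_2,\ldots$ be independent uniform signs, independent of it. For $0<\kappa<2$, define
\[
T^{(\kappa)}=\frac{\sum_{i\ge1}\varsigma_i\Gamma_i^{-1/\kappa}}{\big(\sum_{i\ge1}\Gamma_i^{-2/\kappa}\big)^{1/2}} .
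\]

\begin{theorem}[Studentized SGD dropout at arbitrary learning rates]\label{thm_main}
Let Assumptions~\ref{asm_design} and~\ref{asm_rate} hold. For every initial vector and every $v\ne0$:
\begin{itemize}
\item[(i)] if $\alpha\le\alpha_*$, then $T_n\Rightarrow\mathcal N(0,1)$;
\item[(ii)] if $\alpha>\alpha_*$ and $\gamma<0$, then $T_n\Rightarrow T^{(\kappa)}$;
\item[(iii)] if $\gamma=0$, then $|T_n|\to1$ in probability;
\item[(iv)] if $\gamma>0$, then $|T_n|\le\sqrt2+o_\PP(1)$.
\end{itemize}
\end{theorem}

The four cases are exhaustive, and the user need not know which one applies.

\begin{corollary}[Coverage without a learning-rate bound]\label{cor_cover}
Under Assumptions~\ref{asm_design} and~\ref{asm_rate}, for every $\omega\in(0,0.08]$,
\[
\liminf_{n\to\infty}\PP\big(v^\top\breve\beta\in\mathrm{CI}_{\omega,n}\big)\ge1-\omega .
\]
If $\alpha\le\alpha_*$, the coverage probability tends to $1-\omega$ for every $\omega\in(0,1)$.
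\end{corollary}

\begin{remark}[Scope of the guarantee]
For $\gamma<0$, the length of the interval is of order $a_n/n$, which is the order of the estimation error. It tends to zero exactly when $\kappa>1$. If $\kappa\le1$ or $\gamma\ge0$, the average is inconsistent and the interval is correspondingly wide. We do not claim uniformity in $\alpha$. Corollary~3 of LSW is worded for $\beta^*$, whereas their central limit theorem is centered at $\breve\beta$. The two vectors agree if $\EE[xx^\top]$ is diagonal. In general the guarantee concerns $\breve\beta$.
\end{remark}

Beyond $\alpha_*$ the interval may be conservative. Symmetry allows exact calibration there, also for joint regions. Fix $J\ge1$, draw independent uniform signs $\varsigma_{m,r}$ independently of the inputs, and set
\[
S_n^{(r)}=\sum_{m=1}^{M_n}\varsigma_{m,r}\Delta_m,\qquad r=1,\ldots,J.
\]
These vectors can be updated with $O(Jd)$ memory, by storing $\sum_m\varsigma_{m,r}\sum_{k\in B_m}\breve\beta_k$, $\sum_m\varsigma_{m,r}\ell_m$ and $\bar\beta_n$.

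\begin{theorem}[Exact joint confidence regions]\label{thm_flip}
Let Assumptions~\ref{asm_design} and~\ref{asm_rate} hold and $\gamma<0$. Let $\mathsf N$ be a nonzero seminorm on $\RR^d$, and let $q_{n,j}$ be the $j$-th smallest of $\mathsf N(S_n^{(1)}),\ldots,\mathsf N(S_n^{(J)})$. Then
\[
\PP\big(\mathsf N(\bar\beta_n-\breve\beta)\le q_{n,j}/n\big)\to\frac{j}{J+1},\qquad j=1,\ldots,J.
\]
\end{theorem}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Aoun, R., Brofferio, S. and Peign\'e, M. (2024). Recurrence of multidimensional affine recursions in the critical case. arXiv:2408.03853.
\item Bakirov, N. K. and Sz\'ekely, G. J. (2006). Student's $t$-test for Gaussian scale mixtures. \emph{J. Math. Sci.} 139.
\item Bartkiewicz, K., Jakubowski, A., Mikosch, T. and Wintenberger, O. (2011). Stable limits for sums of dependent infinite variance random variables. \emph{Probab. Theory Related Fields} 150.
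\item Benoist, Y. and Quint, J.-F. (2016). Central limit theorem for linear groups. \emph{Ann. Probab.} 44.
\item Blanchet, J., Glynn, P. and Yang, W. (2026). Statistical inference for stochastic gradient descent: beyond finite variance. arXiv:2605.26000.
\item Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. \emph{Ann. Probab.} 20.
\item Cavaliere, G., Georgiev, I. and Taylor, A. M. R. (2013). Wild bootstrap of the sample mean in the infinite variance case. \emph{Econometric Rev.} 32.
\item Clara, G., Langer, S. and Schmidt-Hieber, J. (2024). Dropout regularization versus $\ell_2$-penalization in the linear model. \emph{J. Mach. Learn. Res.} 25.
\item Cuny, C., Dedecker, J. and Jan, C. (2017). Limit theorems for the left random walk on $GL_d(\RR)$. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 53.
\item Cuny, C., Dedecker, J. and Merlev\`ede, F. (2018). On the Koml\'os, Major and Tusn\'ady strong approximation for some classes of random iterates. \emph{Stochastic Process. Appl.} 128. arXiv:1706.08282.
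\item Damek, E. and Mentemeier, S. (2024). Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868.
\item D\'efossez, A. and Bach, F. (2015). Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. \emph{AISTATS}.
\item Gao, Z., Guivarc'h, Y. and Le Page, \'E. (2015). Stable laws and spectral gap properties for affine random walks. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51. arXiv:1108.3146.
\item Guivarc'h, Y. and Le Page, \'E. (2016a). Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52. arXiv:1204.6004.
\item Guivarc'h, Y. and Le Page, \'E. (2016b). On spectral gap properties and extreme value theory for multivariate affine stochastic recursions. arXiv:1604.08118.
\item G\"urb\"uzbalaban, M., \c{S}im\c{s}ekli, U. and Zhu, L. (2021). The heavy-tail phenomenon in SGD. \emph{ICML}.
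\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28.
\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.
\item LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9.
\item Li, J., Lou, Z., Richter, S. and Wu, W. B. (2026). Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894.
\item Li, J., Schmidt-Hieber, J. and Wu, W. B. (2024). Asymptotics of stochastic gradient descent with dropout regularization in linear models. arXiv:2409.07434.
\item Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. \emph{Ann. Probab.} 1.
\item Matsui, M., Mikosch, T. and Wintenberger, O. (2026). Moments for self-normalized partial sums. arXiv:2609.03728.
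\item Mulayoff, R. and Michaeli, T. (2024). Exact mean square linear stability analysis for SGD. \emph{COLT}.
\item Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.
\item Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I. and Salakhutdinov, R. (2014). Dropout: a simple way to prevent neural networks from overfitting. \emph{J. Mach. Learn. Res.} 15.
\item Wager, S., Wang, S. and Liang, P. (2013). Dropout training as adaptive regularization. \emph{NeurIPS}.
\item Zhu, W., Chen, X. and Wu, W. B. (2023). Online covariance matrix estimation in stochastic gradient descent. \emph{J. Amer. Statist. Assoc.} 118.
\end{list}}

\begin{appendices}

\section{Some Useful Lemmas}

The five results in this section are quoted from the literature. In the first two, $A_k$ are general i.i.d.\ elements of $GL_d(\RR)$, $d\ge2$, and $\mathcal T,G_k,\gamma,\varrho$ are defined as in Section~\ref{sec_regimes}.

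\begin{lemma}[Guivarc'h and Le Page, 2016a, Theorem C]\label{lem_glp}
Suppose that $\mathcal T$ is strongly irreducible and proximal and has no proper invariant convex cone. Suppose that $\gamma<0$, that $\varrho(\kappa)=1$ and $\EE[\|A\|^\kappa N(A)^\tau+|b|^{\kappa+\tau}]<\infty$ for some $\kappa,\tau>0$, and that no $u$ satisfies $Au+b=u$ a.s. Let $\theta$ have the stationary law of the recursion $u\mapsto Au+b$. Then $a^\kappa\PP(\theta/a\in\cdot)$ converges vaguely on $\RR^d\setminus\{0\}$, as $a\to\infty$, to a nonzero Radon measure $\Lambda$. For Borel sets $E$ and $t>0$,
\[
\Lambda(tE)=t^{-\kappa}\Lambda(E),\qquad\Lambda(-E)=\Lambda(E),\qquad\EE\Lambda(A^{-1}E)=\Lambda(E).
\]
\end{lemma}

\begin{lemma}[Cuny et al., 2017, Proposition 3; Cuny et al., 2018, Corollary 6 and Remark 7]\label{lem_cdm}
Suppose that $\mathcal T$ is strongly irreducible and proximal and that $\EE\log^qN(A)<\infty$ for some $q>2$. Put $L_{k,u}=\log(|G_ku|/|G_{k-1}u|)$. Then
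\begin{equation}\label{eq_couple}
\sum_{k\ge1}k^{q-2}\sup_{|u|=|u'|=1}\EE|L_{k,u}-L_{k,u'}|<\infty .
\end{equation}
For each unit vector $u$ there is, on a richer probability space, a Brownian motion $\BB$ with variance parameter $\sigma^2>0$ such that $\log|G_ku|=\gamma k+\BB_k+o(k^{1/q})$ a.s. The positivity of $\sigma^2$ is from Benoist and Quint (2016).
\end{lemma}

\begin{lemma}[Kolmogorov--Rogozin; see Petrov, 1995, Chapter 2]\label{lem_kr}
Let $\xi_j$ be i.i.d.\ and nondegenerate. If at least $m$ of the finitely many numbers $c_j$ satisfy $|c_j|\ge t>0$, then $\sup_y\PP(|\sum_jc_j\xi_j-y|\le t)\le C/\sqrt m$, where $C$ depends only on the law of $\xi_1$.
\end{lemma}

\begin{lemma}[Null arrays; see Kallenberg, 2002, Chapter 15]\label{lem_array}
Let $X_{nm}$ be independent within rows, with $\max_m\PP(|X_{nm}|>\varepsilon)\to0$ for all $\varepsilon>0$. Suppose that $\sum_mX_{nm}$ converges weakly to a symmetric infinitely divisible law with Gaussian variance $\sigma^2$ and atomless L\'evy measure $\nu$. Put $X_{nm}^\varepsilon=X_{nm}\mathbf 1_{|X_{nm}|\le\varepsilon}$. Then, for every $\varepsilon>0$, the points $X_{nm}$ outside $[-\varepsilon,\varepsilon]$ converge in law to a finite Poisson process with intensity $\nu$ on that set, and
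\[
\sum_m\EE X_{nm}^\varepsilon\to0,\qquad\sum_m\mathrm{Var}(X_{nm}^\varepsilon)\to\sigma^2+\int_{|t|\le\varepsilon}t^2\,\nu(dt).
\]
\end{lemma}

\begin{lemma}[Bakirov and Sz\'ekely, 2006; see Ibragimov and M\"uller, 2010, Theorem 1]\label{lem_bs}
Consider $m\ge2$ independent centered normal observations with arbitrary positive variances. The two-sided Student test of nominal level $\omega\le0.083$, with $m-1$ degrees of freedom, rejects with probability at most $\omega$.
\end{lemma}

\section{Proofs in Sections~\ref{sec_model} and~\ref{sec_regimes}}

\subsection{Proof of Lemma~\ref{lem_regular}}

We have $\int_0^T|1-t|^{-1/2}dt\le CT$ for all $T>0$. By Fubini's theorem, $\int_0^a\EE\big|1-\alpha|z|^2\big|^{-1/2}d\alpha\le Ca$ for all $a>0$. Since $|z|^2$ has at most countably many atoms, almost every $\alpha$ is regular.

Suppose that $x$ has a bounded density, and fix a mask $D\ne0$. The set $\{x:\alpha|Dx|^2=2\}$ is Lebesgue-null. For $t\le1/2$ and $r\ge1$, the set $\{x:|x|\le r,\ |1-\alpha|Dx|^2|\le t\}$ has volume at most $Ctr^d$. Taking $r=t^{-1/(2d)}$ and using Markov's inequality gives $\PP(|1-\alpha|z|^2|\le t)\le C(t^{1/2}+t^{2/d})$. So $\alpha$ is regular.

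If $x$ takes finitely many values, regularity only requires that $\alpha|z|^2\notin\{1,2\}$ a.s. \qed

\subsection{Proof of Lemma~\ref{lem_geom}}

Let $\mathcal Z$ be the set of points $u$ in the support of $z$ with $\alpha|u|^2\notin\{0,1,2\}$. Regularity gives $z\in\mathcal Z\cup\{0\}$ a.s. For $u\in\mathcal Z$, the matrix $A(u)=I_d-\alpha uu^\top$ is invertible and lies in the support of $A$. With $\lambda_u=1-\alpha|u|^2\notin\{-1,0,1\}$,
\begin{equation}\label{eq_power}
A(u)^m=I_d+(\lambda_u^m-1)\,uu^\top/|u|^2 .
\end{equation}
Every mask has positive probability. Hence $\mathcal Z$ contains a multiple of each $e_j$. For each edge $\{i,j\}$ of the graph, it also contains a vector whose nonzero coordinates are exactly $i$ and $j$.

\emph{Strong irreducibility.} Suppose that $\mathcal T$ preserves a finite union of nonzero subspaces, and let $V$ be one of maximal dimension. Each $A(u)$ permutes the subspaces of that dimension, so one of its powers preserves $V$. By \eqref{eq_power}, every $u\in\mathcal Z$ lies in $V$ or in $V^\perp$. In particular, so does every $e_j$. The ends of an edge cannot lie on different sides, since the corresponding vector in $\mathcal Z$ would then lie on neither. Connectedness gives $V=\RR^d$.

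\emph{Proximality.} If $\alpha|z|^2<2$ a.s., then every symmetric $Q\ne0$ satisfies
\[
\alpha\EE(z^\top Qz)^2\le\EE[\alpha|z|^2|Qz|^2]<2\,\tr(HQ^2),
\]
contrary to $\alpha\ge\alpha_*$. So some $u_0\in\mathcal Z$ has $\lambda_{u_0}<-1$. This eigenvalue of $A(u_0)$ is simple and dominant.

\emph{Cones.} An invariant closed convex cone $\mathcal C\ne\{0\}$ spans $\RR^d$, so it contains some $w$ with $w^\top u_0\ne0$. The vectors $A(u_0)^mw/|\lambda_{u_0}|^m$ have opposite nonzero limits along even and odd $m$. Thus $\mathcal C\cap(-\mathcal C)$ is a nonzero invariant subspace, and $\mathcal C=\RR^d$. \qed

\medskip
With $\lambda=1-\alpha|z|^2$, we have $\|A\|=\max(1,|\lambda|)$ and $\|A^{-1}\|=\max(1,|\lambda|^{-1})$. For regular $\alpha$ and small $\tau>0$, it follows that
\begin{equation}\label{eq_N}
\EE[\|A\|^2N(A)^\tau]\le\EE\|A\|^{2+\tau}+\EE|\lambda|^{-\tau}<\infty .
\end{equation}
In particular, Lemma~\ref{lem_cdm} applies with every $q>2$ when $\alpha\ge\alpha_*$.

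\subsection{Proof of Lemma~\ref{lem_index}}

The operator $\mathcal LQ=\EE[AQA]$ on symmetric matrices is self-adjoint for the trace inner product and preserves the positive semidefinite cone. Hence its spectral radius equals its largest eigenvalue, and $\|\mathcal L^k\|\asymp\tr(\mathcal L^kI_d)\asymp\EE\|G_k\|^2$. The largest eigenvalue is therefore $\varrho(2)$. The identity
\[
\tr(Q\,\mathcal LQ)-\tr(Q^2)=\alpha^2\EE(z^\top Qz)^2-2\alpha\,\tr(HQ^2)
\]
shows that $\varrho(2)-1$ has the sign of $\alpha-\alpha_*$.

For $\alpha<\alpha_*$, Jensen's inequality gives $2\gamma\le\log\varrho(2)<0$. For $\alpha=\alpha_*$, self-adjointness gives $\EE\|G_k\|^2\le\tr(\mathcal L^kI_d)\le d$. If $\gamma\ge0$, Lemma~\ref{lem_cdm} would give $\liminf_k\PP(\|G_k\|>k)\ge1/2$, a contradiction.

Now let $\gamma<0$. Then $\EE\log\|G_k\|<0$ for some $k$. For all small $s>0$ this gives $\EE\|G_k\|^s<1$, and so $\varrho(s)<1$. The function $\log\varrho$ is convex on $[0,2+\delta]$ and vanishes at $0$. It is finite because $\PP(A=I_d)>0$ and $\EE\|A\|^{2+\delta}<\infty$. The remaining claims follow. \qed

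\section{Proofs in Section~\ref{sec_avg}}

Throughout this section $\gamma<0$. Theorem~\ref{thm_avg}(ii) is proved in Appendix~\ref{app_unstable}.

\subsection{Decoupling and Tails}

Fix $0<s<\kappa$. By Lemma~\ref{lem_index}, $\EE\|G_k\|^s\le C\rho^k$. Subadditivity (for $s\le1$) or Minkowski's inequality (for $s>1$) gives
\begin{equation}\label{eq_geo}
\EE\Big(\sum_{k\ge j}\|G_k\|\Big)^s\le C\rho^j .
\end{equation}
Extend the inputs to negative times. The stationary solution $\theta_k^\circ=\sum_{j\le k}G_{j,k}b_j$ has a finite $s$-th moment, and mean zero if $s>1$. Since $\theta_k-\theta_k^\circ=G_k(\theta_0-\theta_0^\circ)$, we have
\begin{equation}\label{eq_forget}
\sup_k\EE|\theta_k|^s<\infty,\qquad\sum_{k\ge0}|\theta_k-\theta_k^\circ|<\infty\quad\text{a.s.}
\end{equation}
Let $S_\ell^\circ=\sum_{k=1}^\ell\theta_k^\circ$, and let $\tilde S_\ell$ be the sum $S_\ell$ for the initial value $\theta_0=0$.

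\begin{lemma}[Decoupling of block sums]\label{lem_dec}
Let $0<s<\kappa$. Then $\EE|\tilde S_\ell|^s+\EE|S_\ell^\circ|^s\le C\ell$. Partition $\{1,\ldots,n\}$ into any $M$ intervals $B_m$ of lengths $\ell_m$, and put $U_m=\sum_{k\in B_m}\theta_k$. There are independent vectors $\hat U_m$, distributed as $S_{\ell_m}^\circ$, such that
\[
\EE\Big|\sum_m(U_m-\hat U_m)\Big|^s+\EE\Big(\sum_m|U_m-\hat U_m|^2\Big)^{s/2}\le CM ,
\]
where $C$ does not depend on the partition. In particular, if $M=O(n^{1-\eta})$ for some $\eta>0$, then
\begin{equation}\label{eq_dec}
\sum_m(U_m-\hat U_m)=o_\PP(a_n),\qquad\sum_m|U_m-\hat U_m|^2=o_\PP(a_n^2).
\end{equation}
\end{lemma}

\begin{proof}
If each matrix $C_j$ depends only on the inputs after time $j$, then
\begin{equation}\label{eq_vbe}
\EE\Big|\sum_jC_jb_j\Big|^s\le C\sum_j\EE\|C_j\|^s .
\end{equation}
For $s\le1$ this is subadditivity. For $s>1$ it is the von Bahr--Esseen inequality, since the summands are martingale differences in reversed time.

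Let $t_m$ be the right end of $B_m$, with $t_0=0$, and put
\[
\tilde U_m=\sum_{j\in B_m}\sum_{k=j}^{t_m}G_{j,k}b_j,\qquad W_m=\sum_{k\in B_m}G_{t_{m-1},k}.
\]
Then $U_m=\tilde U_m+W_m\theta_{t_{m-1}}$. Define $\hat U_m=\tilde U_m+W_m\theta^{(m)}$, where the $\theta^{(m)}$ are i.i.d.\ copies of $\theta_0^\circ$, independent of the inputs. These vectors are independent and have the stated laws. By \eqref{eq_geo} and \eqref{eq_vbe}, $\EE\|W_m\|^s\le C$ and $\EE|\tilde U_m|^s\le C\ell_m$, which proves the first claim.

Since $W_m$ is independent of $\theta_{t_{m-1}}$ and $\theta^{(m)}$, we have $\EE|U_m-\hat U_m|^s\le C$. As $s/2\le1$, this bounds the term with the sum of squares. The vectors $W_m\theta^{(m)}$ are independent, and centered if $s>1$, so $\EE|\sum_mW_m\theta^{(m)}|^s\le CM$. Finally, let $t(j)$ be the right end of the block containing $j$. Then
\[
\sum_m(U_m-\tilde U_m)=\sum_{k=1}^nG_k\theta_0+\sum_{j=1}^n\Big(\sum_{k=t(j)+1}^nG_{j,k}\Big)b_j .
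\]
By \eqref{eq_geo} and \eqref{eq_vbe}, its $s$-th moment is at most $C+C\sum_j\rho^{t(j)-j}\le CM$. For \eqref{eq_dec}, take $s>\kappa(1-\eta)$.
\end{proof}

\begin{lemma}[Symmetric tails]\label{lem_tail}
Let $\alpha\ge\alpha_*$ and $\gamma<0$. Then Lemma~\ref{lem_glp} applies to $\theta_0^\circ$. The support of $\Lambda$ is invariant under the support of $A$ and spans $\RR^d$. Moreover, $\PP(|\theta_0^\circ|>t)\le Ct^{-\kappa}$, and
\begin{equation}\label{eq_tail}
a^\kappa\EE f(\theta_0^\circ/a)\to\int f\,d\Lambda\qquad(a\to\infty)
\end{equation}
for every $\Lambda$-a.e.\ continuous $f$ with $|f(u)|\le C\min(1,|u|^r)$ for some $r>\kappa$. The limit is zero if $f$ is odd.
\end{lemma}

\begin{proof}
A fixed point $u$ would satisfy $z(x^\top\beta^*+\epsilon-z^\top(\breve\beta+u))=0$ a.s. This is impossible because $\epsilon$ is nondegenerate and independent of $(x,D)$. The other hypotheses follow from Lemmas~\ref{lem_geom} and~\ref{lem_index} and from \eqref{eq_N}. The identity $\EE\Lambda(A^{-1}\cdot)=\Lambda$ makes the support of $\Lambda$ invariant, so its span is $\RR^d$ by irreducibility.

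Vague convergence gives $\PP(t<|\theta_0^\circ|\le2t)\le Ct^{-\kappa}$, and summing over dyadic shells gives the tail bound. By that bound, the regions $|u|<\varepsilon$ and $|u|>1/\varepsilon$ contribute $O(\varepsilon^{r-\kappa}+\varepsilon^\kappa)$ to both sides of \eqref{eq_tail}, uniformly in $a$. Vague convergence handles the remaining region. The last claim follows from the symmetry of $\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_avg}(i) for $\alpha\le\alpha_*$}

The vectors $\xi_k=\alpha(H-z_kz_k^\top)\theta_{k-1}+b_k$ are square-integrable martingale differences, and \eqref{eq_rec} gives
\begin{equation}\label{eq_mart}
\alpha H\sum_{k=0}^{n-1}\theta_k=\theta_0-\theta_n+\sum_{k=1}^n\xi_k .
\end{equation}
The conditional covariance of $\xi_k$ is $\mathcal Q(\theta_{k-1})$ for a matrix-valued quadratic polynomial $\mathcal Q$. If $\alpha<\alpha_*$, then $\varrho(2)<1$ and $\EE|\theta_0^\circ|^2<\infty$. If $\alpha=\alpha_*$, then $\PP(|\theta_0^\circ|>t)\le Ct^{-2}$. In both cases a union bound and \eqref{eq_forget} give $\max_{k\le n}|\theta_k|=o_\PP(a_n)$. Also by \eqref{eq_forget}, replacing $\theta_k$ by $\theta_k^\circ$ changes the sum of a quadratic polynomial over $k\le n$ by $o_\PP(a_n^2)$.

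Let $\alpha<\alpha_*$. The ergodic theorem gives $n^{-1}\sum_{k\le n}\mathcal Q(\theta_{k-1})\to\EE\mathcal Q(\theta_0^\circ)$ in probability. The term $\alpha z_k\epsilon_k$ is conditionally uncorrelated with the rest of $\xi_k$, so the limit is at least $\alpha^2H\succ0$.

Let $\alpha=\alpha_*$, and put $\Xi=\int_{|u|>1}uu^\top|u|^{-2}\Lambda(du)$. This matrix is positive definite by Lemma~\ref{lem_tail} and homogeneity. For $t^2=n\sqrt{\log n}$, define
\[
f_t(u)=uu^\top\min(1,t^2/|u|^2)=\int_0^t2r\,\frac{uu^\top}{|u|^2}\mathbf 1_{|u|>r}\,dr .
\]
By \eqref{eq_tail}, $\EE f_t(\theta_0^\circ)=(2\log t)(\Xi+o(1))$. Each entry of $f_t$ is bounded by $t^2$, is $2t$-Lipschitz, and has second moment at most $Ct^2$ at $\theta_0^\circ$. The vector $\theta_j^\circ-G_j\theta_0^\circ$ is independent of $\theta_0^\circ$, and $\EE|G_j\theta_0^\circ|\le C\rho^j$. So the lag-$j$ autocovariance of an entry is at most $C\min(t^2,t^3\rho^j)$ in modulus. Each entry of $\sum_{k\le n}f_t(\theta_k^\circ)$ therefore has variance $O(nt^2\log t)=o(a_n^4)$. Since $\max_{k\le n}|\theta_k^\circ|\le t$ w.h.p., we obtain $a_n^{-2}\sum_{k\le n}\theta_k\theta_k^\top\to\Xi$ in probability. The terms of $\mathcal Q$ of lower degree contribute $O_\PP(n)$. Thus, in probability,
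\[
a_n^{-2}\sum_{k\le n}\mathcal Q(\theta_{k-1})\to\alpha^2\EE[(H-zz^\top)\Xi(H-zz^\top)]\succeq\alpha^2(1-p)^dH\Xi H\succ0 .
\]

In both cases $|\xi_k|\le Y_k(1+|\theta_{k-1}|)$, where $Y_k=\alpha\|H-z_kz_k^\top\|+|b_k|$. Put $L(t)=\EE[Y^2\mathbf 1_{Y>t}]$. The conditional Lindeberg sum at level $\varepsilon$ is at most
\[
a_n^{-2}\sum_{k<n}(1+|\theta_k|)^2\cdot L\Big(\frac{\varepsilon a_n}{1+\max_{k<n}|\theta_k|}\Big)=O_\PP(1)\,o_\PP(1).
\]
The martingale central limit theorem and \eqref{eq_mart} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm_avg}(i) for $\alpha>\alpha_*$}

Fix $v\ne0$ and $s\in(\kappa/2,\min(1,\kappa))$, so that $1+s>\kappa$. Write $a=a_n$, so that $a^\kappa=n$. Let $\theta$ be a copy of $\theta_0^\circ$ independent of $(A,b)$. The telescoping in Step~2 follows Bartkiewicz et al.\ (2011), and the companion recursion in Step~3 is that of Gao et al.\ (2015).

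\textbf{Step 1. The centering vanishes.} Let $\chi$ apply the sine to each coordinate, and put $g(u)=\EE[\chi(Au)-A\chi(u)]$. Stationarity and $\EE A=I_d-\alpha H$ give
\[
\alpha H\,\EE\chi(\theta/a)=\EE\big[\chi((A\theta+b)/a)-\chi(A\theta/a)\big]+\EE g(\theta/a).
\]
Since $|\chi(u+w)-\chi(u)-w|\le C|w|(|u|^s+|w|^s)$ and $\EE b=0$, the first term is $O(a^{-1-s})=o(1/n)$. The function $g$ is continuous, odd and bounded by $C\min(1,|u|^2)$, so the second term is $o(1/n)$ by Lemma~\ref{lem_tail}. That lemma applies in the same way to $\sin(v^\top u)-v^\top\chi(u)$. Hence
\begin{equation}\label{eq_center}
n\,\EE\sin(v^\top\theta/a)\to0 .
\end{equation}

\textbf{Step 2. Convergence.} Put $\varphi_j=\EE\exp(\ii v^\top S_j^\circ/a)$, and let $w_j=\sum_{k=1}^jG_k^\top v$ for $0\le j\le\infty$. We have $v^\top S_j^\circ=w_j^\top\theta_0^\circ+v^\top\tilde S_j$, and $(w_j,\tilde S_j)$ is independent of $\theta_0^\circ$. By stationarity,
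\[
\varphi_j-\varphi_{j+1}=\EE\big[(1-e^{\ii v^\top\theta_0^\circ/a})\,e^{\ii w_j^\top\theta_0^\circ/a}\,e^{\ii v^\top\tilde S_j/a}\big].
\]
We use $|1-e^{\ii t}|\le2|t|^s$. Deleting the last factor costs at most
\[
\EE|1-e^{\ii v^\top\theta/a}|\;\EE|1-e^{\ii v^\top\tilde S_j/a}|\le Cja^{-2s}.
\]
Define
\[
f_j(u)=1-\cos(v^\top u)+(1-e^{\ii v^\top u})\big(\EE e^{\ii w_j^\top u}-1\big).
\]
Then $\varphi_j-\varphi_{j+1}=\EE f_j(\theta/a)-\ii\EE\sin(v^\top\theta/a)+O(ja^{-2s})$. By \eqref{eq_geo},
\[
|f_\infty(u)|\le C\min(1,|u|^{1+s}),\qquad|f_j(u)-f_\infty(u)|\le C\rho^j\min(|u|^s,|u|^{1+s}).
\]
As $s<\kappa<1+s$, the tail bound gives $n\EE|(f_j-f_\infty)(\theta/a)|\le C\rho^j$. Choose $0<\eta<2s/\kappa-1$, and put $\ell=\lfloor n^\eta\rfloor$ and $\Psi(v)=\int f_\infty\,d\Lambda$. From \eqref{eq_tail} and \eqref{eq_center},
\[
n(\varphi_j-\varphi_{j+1})=\Psi(v)+O(\rho^j)+o(1),\qquad\text{uniformly in }0\le j\le2\ell .
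\]
Summing gives $1-\varphi_j=(j/n)(\Psi(v)+o(1))$, uniformly for $\ell\le j\le2\ell$. Partition $\{1,\ldots,n\}$ into intervals with lengths $\ell_m\in[\ell,2\ell]$. Lemma~\ref{lem_dec} yields
\[
\EE e^{\ii v^\top S_n/a}=\prod_m\varphi_{\ell_m}+o(1)\to e^{-\Psi(v)} .
\]

Let $F(w)=\int(1-\cos w^\top u)\,\Lambda(du)$. This function is continuous, positive away from zero, and satisfies $F(tw)=|t|^\kappa F(w)$. The imaginary part of $f_\infty$ is odd. Its real part is the expectation of $\cos(w_\infty^\top u)-\cos((v+w_\infty)^\top u)$, which is bounded in modulus by $C(1+|w_\infty|^s)\min(1,|u|^{1+s})$. By Fubini's theorem,
\begin{equation}\label{eq_Psi}
\Psi(v)=\EE\big[F(v+w_\infty)-F(w_\infty)\big],
\end{equation}
and the difference inside is integrable. Since $w_\infty$ is linear in $v$, we get $\Psi(tv)=|t|^\kappa\Psi(v)$. So every projection of $S_n/a_n$ converges weakly, and hence the vector does.

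\textbf{Step 3. Nondegeneracy.} Put $\tilde w=v+w_\infty$. The $A_k$ are symmetric, so $w_\infty=A_1\tilde w'$, where $\tilde w'$ is a copy of $\tilde w$ independent of $A_1$. Thus $\tilde w$ is stationary for $u\mapsto Au+v$. This recursion has no fixed point because $\PP(A=I_d)>0$. By Lemma~\ref{lem_glp} it has a tail measure $\Lambda'$, whose support is again invariant and spans $\RR^d$.

The invariance of $\Lambda$ gives $\EE F(Au)=F(u)$. By Jensen's inequality, the continuous function $\phi(u)=F(u)\wedge1-\EE[F(Au)\wedge1]$ is nonnegative. Dominated convergence in \eqref{eq_Psi} and vague convergence give
\[
\Psi(v)=\lim_{t\to\infty}\EE\big[F(\tilde w)\wedge t^\kappa-F(A_1\tilde w')\wedge t^\kappa\big]=\lim_{t\to\infty}t^\kappa\EE\phi(\tilde w/t)\ge\int\phi\,d\Lambda' .
\]
Suppose that the last integral is zero, so that $\phi$ vanishes on the support of $\Lambda'$. If $u$ lies in the support and $F(u)=1$, then $F(Au)\ge1$ a.s., and so $F(Au)=1$ a.s. By continuity and homogeneity, $F(A(u_0)u)=F(u)$ throughout the support, where $u_0$ is from the proof of Lemma~\ref{lem_geom}. By invariance, $F(A(u_0)^mu)=F(u)$ for all $m$. But the support contains a vector with $u^\top u_0\ne0$, and for it the left side is unbounded. Hence $\Psi(v)>0$. \qed

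\section{Proofs in Section~\ref{sec_inf}}

Let $U_m=\sum_{k\in B_m}\theta_k$ and $V_n^2=\sum_m(v^\top U_m)^2$. Since $\Delta_m=U_m-\ell_mS_n/n$, the triangle inequality in $\RR^{M_n}$ and \eqref{eq_blocks} give
\begin{equation}\label{eq_V}
\big|(nv^\top\hat\Sigma_nv)^{1/2}-V_n\big|\le|v^\top S_n|\Big(\sum_m\ell_m^2/n^2\Big)^{1/2}\le Cn^{-1/(2\zeta)}|v^\top S_n| .
\end{equation}
It therefore suffices to prove Theorem~\ref{thm_main} with $v^\top S_n/V_n$ in place of $T_n$.

\subsection{Proof of Theorem~\ref{thm_main}(i) and (ii)}

Put $X_{nm}=v^\top\hat U_m/a_n$. By \eqref{eq_dec}, it suffices to find the joint limit of $\sum_mX_{nm}$ and $\sum_mX_{nm}^2$. The first sum converges to $v^\top Z$ by Theorem~\ref{thm_avg}(i). Choose $s<\kappa$ with $s/\kappa>1-1/(2\zeta)$. Lemma~\ref{lem_dec} and \eqref{eq_blocks} give
\begin{equation}\label{eq_null}
\sum_m(\EE|X_{nm}|^s)^2\le Cn^{-2s/\kappa}\sum_m\ell_m^2\le Cn^{2-1/\zeta-2s/\kappa}\to0 .
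\end{equation}
So Lemma~\ref{lem_array} applies. Moreover, $|\EE X_{nm}^\varepsilon|\le\varepsilon^{1-s}\EE|X_{nm}|^s$. This is immediate for $s\le1$ and follows from $\EE X_{nm}=0$ for $s>1$. By \eqref{eq_null}, $\sum_m\EE(X_{nm}^\varepsilon)^2$ has the same limit as $\sum_m\mathrm{Var}(X_{nm}^\varepsilon)$.

If $\kappa=2$, then $\nu=0$ and $\sigma^2=\mathrm{Var}(v^\top Z)>0$. Thus $\sum_mX_{nm}^2=\sum_m(X_{nm}^\varepsilon)^2$ w.h.p. The latter sum has mean $\sigma^2+o(1)$ and variance at most $\varepsilon^2(\sigma^2+o(1))$. Since $\varepsilon$ is arbitrary, $\sum_mX_{nm}^2\to\sigma^2$ in probability. This proves (i).

If $\kappa<2$, then $\sigma^2=0$ and $\nu(dt)$ is a positive multiple of $|t|^{-1-\kappa}dt$. The Poisson process with this intensity has points $c\varsigma_i\Gamma_i^{-1/\kappa}$ for some $c>0$. The terms with $|X_{nm}|>\varepsilon$ converge to the points outside $[-\varepsilon,\varepsilon]$. For the other terms, both $\EE(\sum_mX_{nm}^\varepsilon)^2$ and $\EE\sum_m(X_{nm}^\varepsilon)^2$ have limit $O(\varepsilon^{2-\kappa})$. Letting $\varepsilon\downarrow0$ gives
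\[
\Big(\sum_mX_{nm},\ \sum_mX_{nm}^2\Big)\Rightarrow\Big(c\sum_i\varsigma_i\Gamma_i^{-1/\kappa},\ c^2\sum_i\Gamma_i^{-2/\kappa}\Big),
\]
which proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm_main}(iii) and (iv) and of Theorem~\ref{thm_avg}(ii)}\label{app_unstable}

Let $\gamma\ge0$. Then $\alpha>\alpha_*$, so Lemmas~\ref{lem_geom} and~\ref{lem_cdm} apply. Put
\[
h=n^{(1-1/\zeta)/16},\qquad K=\lceil\log^2n\rceil ,
\]
so that $K\log n=o(h)$. By \eqref{eq_N} and Markov's inequality, there is $C_0$ such that the event
\[
E_n=\{N(A_k)\le n^{C_0}\text{ and }|b_k|\le n\text{ for all }1\le k\le n\}
\]
holds w.h.p. Define
\[
\mu_k=\max_{0\le j\le k}\log\|G_{j,k}\|,\qquad\mu^*=\max_{k\le n}\mu_k,\qquad\mathcal P=\{1\le k\le n:\mu_k\ge\mu^*-4h\}.
\]
Since $\theta_k=G_k\theta_0+\sum_{j=1}^kG_{j,k}b_j$, on $E_n$ and for large $n$ we have
\begin{equation}\label{eq_off}
\sum_{k\le n,\,k\notin\mathcal P}|v^\top\theta_k|\le n|v|(|\theta_0|+n^2)e^{\mu^*-4h}\le e^{\mu^*-3h}.
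\end{equation}
We show that $\mathcal P$ meets at most two batches, and then that $|v^\top S_n|\ge e^{\mu^*-2h}$.

\textbf{Step 1. Brownian approximation of $\mu_k$.} Fix a unit vector $u$, and let $u_j=G_ju/|G_ju|$. For $j\le k\le n$ and a basis vector $e_i$, write
\[
\log|G_{j,k}e_i|-\log|G_{j,k}u_j|
\]
as the sum of the differences of the one-step increments. On $E_n$, each of the first $\lceil\sqrt h\rceil$ differences is at most $2C_0\log n$ in modulus. The vector $u_j$ is independent of the inputs after time $j$. By \eqref{eq_couple} with $q$ large, the sum of the moduli of all later differences has expectation $O(h^{-(q-2)/2})=O(n^{-2})$. By Markov's inequality and a union bound, w.h.p.\ this sum is at most $1$ for all $j$ and $i$.

Since $\max_i|Ge_i|\le\|G\|\le\sqrt d\max_i|Ge_i|$, it follows that
\[
\log\|G_{j,k}\|=\log|G_ku|-\log|G_ju|+o_\PP(h),\qquad\text{uniformly in }0\le j\le k\le n.
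\]
Let $X_t=\gamma t+\BB_t$ and $R_t=X_t-\min_{t'\le t}X_{t'}$, with $\BB$ from Lemma~\ref{lem_cdm} for a large $q$. The oscillations of $X$ on unit intervals in $[0,n]$ are uniformly $O_\PP(\sqrt{\log n})$. Hence $\mu_k=R_k+o_\PP(h)$ uniformly in $k\le n$, and w.h.p.
\begin{equation}\label{eq_P}
\mu^*\ge n^{1/3},\qquad\mathcal P\subset\mathcal P':=\Big\{1\le k\le n:R_k\ge\max_{t\le n}R_t-5h\Big\}.
\end{equation}

\textbf{Step 2. W.h.p., $\mathcal P$ meets one batch if $\gamma=0$ and at most two if $\gamma>0$.} Let $\gamma>0$. Then $\inf_tX_t>-\infty$ a.s., and $R_n\ge X_n$. So $k\in\mathcal P'$ implies $X_n-X_k\le5h+O_\PP(1)$. By time reversal, $X_n-X_k\ge\gamma(n-k)/2-O_\PP(1)$ uniformly in $k\le n$. Thus $\mathcal P'\subset[n-h^2,n]$ w.h.p. By \eqref{eq_blocks}, this interval meets at most two batches for large $n$.

Let $\gamma=0$. By L\'evy's theorem, the process $R$ has the law of $|\BB|$, so we may study $\mathcal P'$ with $|\BB|$ in place of $R$. Put $m^\pm=\max_{t\le n}(\pm\BB_t)$. The pair $(m^+,m^-)/\sqrt n$ has a density that does not depend on $n$, so $|m^+-m^-|>5h$ w.h.p. On this event, $\mathcal P'$ equals one of the two sets
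\[
\mathcal P^\pm=\{1\le k\le n:\pm\BB_k\ge m^\pm-5h\}.
\]
By symmetry it suffices to treat $\mathcal P^+$. Let $\phi_t$ be the density of $\BB_t$. The reflection principle gives $\PP(\max_{[0,t]}\BB\le5h)\le Ch/\sqrt{t+1}$ and
\[
\PP\Big(\max_{[0,t]}\BB\le5h,\ \BB_t\ge-5h\Big)=\int_{-5h}^{5h}\big(\phi_t(y)-\phi_t(10h-y)\big)dy\le Ch^3t^{-3/2}.
\]
Independence of the increments then yields, for $k<l$,
\[
\PP(k\in\mathcal P^+)\le\frac{Ch^2}{\sqrt{(k+1)(n-k+1)}},\qquad
\PP(k,l\in\mathcal P^+)\le\frac{Ch^5}{\sqrt{k+1}\,(l-k)^{3/2}\sqrt{n-l+1}} .
\]
The sum of the second bound over pairs with $l-k>h^{11}$ is $O(h^{-1/2})$. So $\mathcal P^+$ has diameter at most $h^{11}$ w.h.p. The sum of the first bound over any set of $m$ indices is $O(h^2\sqrt{m/n})$. There are $O(n^{1/\zeta}h^{11})$ indices within distance $h^{11}$ of one of $\eta_1,\ldots,\eta_{M_n}$. Since $n^{1/\zeta-1}=h^{-16}$, the probability that $\mathcal P^+$ contains such an index is $O(h^{-1/2})$. Thus $\mathcal P^+$ lies in a single batch w.h.p.

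\textbf{Step 3. Some iterate is large.} Choose $(j^*,k^*)$, as a function of $z_1,\ldots,z_n$, with $\log\|G_{j^*,k^*}\|=\mu^*$. We claim that w.h.p.
\begin{equation}\label{eq_peak}
|\theta_{k^*}|\ge e^{\mu^*-h}.
\end{equation}
As $H\succ0$ and $\EE|z|^4<\infty$, the Paley--Zygmund inequality gives $c>0$ such that $\PP(|Gz|\ge c\|G\|)\ge c$ for every fixed matrix $G$. Fix $k\le n$ and a window of $K$ consecutive indices $j\le k$, and reveal the $z_j$ in decreasing order of $j$. The number of $j$ in the window with $|G_{j,k}z_j|\ge c\|G_{j,k}\|$ stochastically dominates a $\mathrm{Binomial}(K,c)$ variable. With probability at least $1-n^2e^{-cK/8}$, this number is at least $cK/2$ for all $k$ and all windows.

On $E_n$, the bound $\mu^*\ge n^{1/3}$ forces $k^*-j^*>K$. Also $\|G_{j,k^*}\|\ge e^{\mu^*}n^{-C_0K}$ for $j^*<j\le j^*+K$. Hence w.h.p.\ there is a coordinate in which at least $cK/(2d)$ of the vectors $\alpha G_{j,k^*}z_j$ have modulus at least $e^{\mu^*-h}$. Conditionally on all $(D_k,x_k)$, the vector $\theta_{k^*}$ is a constant plus $\sum_{j=1}^{k^*}\alpha G_{j,k^*}z_j\epsilon_j$. Lemma~\ref{lem_kr}, applied to that coordinate, proves \eqref{eq_peak}.

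\textbf{Step 4. The large iterates do not cancel.} Put $r=d+1$, and divide time into groups $\{ri-r+1,\ldots,ri\}$ with $ri\le n$. Call group $i$ \emph{active} if exactly one of $D_{ri-1}$ and $D_{ri}$ is zero. Let the $\sigma$-field $\mathcal G$ record all inputs, except for the order of the last two inputs in each active group. Given $\mathcal G$, these orders are independent and uniform.

A step with $D_k=0$ leaves the iterate unchanged. Reversing the order in an active group therefore affects only $\theta_{ri-1}$, which switches between $\theta_{ri-2}$ and $\theta_{ri}$. Consequently,
\begin{equation}\label{eq_swap}
v^\top S_n=S'+\sum_i\varsigma_ic_i,\qquad c_i=\tfrac12v^\top(\theta_{ri}-\theta_{ri-2})\mathbf 1_{\{i\text{ active}\}},
\end{equation}
where $S'$ and the $c_i$ are $\mathcal G$-measurable, and the $\varsigma_i$ are independent uniform signs given $\mathcal G$.

We claim that, for some $c>0$,
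\begin{equation}\label{eq_success}
\PP\big(|c_i|\ge c|\theta_{ri-r}|\ \big|\ \text{inputs up to time }ri-r\big)\ge c\quad\text{on }\{|\theta_{ri-r}|\ge1/c\}.
\end{equation}
It suffices to take $i=1$ and $\theta_0=u\ne0$. Let $\mathcal V_m$ be the smallest subspace that contains $G_mu$ a.s. Then $\mathcal V_{m+1}$ is spanned by the images of $\mathcal V_m$ under the support of $A$, and this support contains $I_d$. So the spaces increase strictly until they are invariant, and irreducibility gives $\mathcal V_{d-1}=\RR^d$.

Put $Y(u)=v^\top(A_d-I_d)G_{d-1}u$. Its conditional mean given $G_{d-1}$ is $-\alpha(Hv)^\top G_{d-1}u$, so $Y(u)$ is not a.s.\ zero. The function $\EE[|Y(u)|\wedge1]$ is thus continuous and positive on the unit sphere. By compactness, there is $c'>0$ with $\PP(|Y(u)|\ge c'|u|)\ge c'$ for all $u\ne0$. If $Y(u)\ne0$, then $D_d\ne0$. If also $D_{d+1}=0$, an independent event of probability $(1-p)^d$, the group is active and $2c_1=Y(u)+Y_0$. Here $Y_0$ is a finite random variable that does not involve $u$. Taking $|u|$ large proves \eqref{eq_success}.

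Call group $i$ a success if $|c_i|\ge c|\theta_{ri-r}|$ or $|\theta_{ri-r}|<1/c$. By \eqref{eq_success} and the binomial bound of Step~3, w.h.p.\ every window of $K$ consecutive groups contains at least $cK/2$ successes. On $E_n$, one step changes $1+|\theta_k|$ by a factor of at most $n^C$ in either direction. Take a window of $K$ groups within distance $r(K+1)$ of $k^*$. By \eqref{eq_peak}, all its groups satisfy
\[
|\theta_{ri-r}|\ge e^{\mu^*-h-O(K\log n)}-1\ge e^{\mu^*-2h}/c\ge1/c .
\]
Let $c^\star$ be the $\lceil cK/2\rceil$-th largest of all the $|c_i|$. We have shown that $c^\star\ge e^{\mu^*-2h}$ w.h.p. The variable $c^\star$ is $\mathcal G$-measurable, so \eqref{eq_swap} and Lemma~\ref{lem_kr} give $\PP(|v^\top S_n|<c^\star\mid\mathcal G)\le C/\sqrt K$. Therefore, w.h.p.,
\begin{equation}\label{eq_lower}
|v^\top S_n|\ge e^{\mu^*-2h}.
\end{equation}

\textbf{Step 5. Conclusion.} Theorem~\ref{thm_avg}(ii) follows from \eqref{eq_P} and \eqref{eq_lower}. By \eqref{eq_off} and \eqref{eq_lower}, the sum of $|v^\top U_m|$ over the batches that miss $\mathcal P$ is at most $e^{-h}|v^\top S_n|$ w.h.p. If $\gamma=0$, one batch remains, and $V_n/|v^\top S_n|\to1$ in probability. If $\gamma>0$, at most two remain, and the Cauchy--Schwarz inequality gives $(1-e^{-h})|v^\top S_n|\le\sqrt2\,V_n$ w.h.p. With \eqref{eq_V}, this proves (iii) and (iv). \qed

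\subsection{Proof of Corollary~\ref{cor_cover}}

The claim for $\alpha\le\alpha_*$ follows from Theorem~\ref{thm_main}(i). If $\gamma\ge0$, the coverage tends to one because $t_\omega>1.75>\sqrt2$.

In the remaining case, let $(L_t)_{t\le1}$ be the symmetric $\kappa$-stable L\'evy process with jumps $\varsigma_i\Gamma_i^{-1/\kappa}$. Its increments over $m$ equal subintervals are i.i.d.\ scale mixtures of centered normal laws. Their sum is $L_1$, and their sum of squares converges in probability to the quadratic variation $\sum_i\Gamma_i^{-2/\kappa}$ as $m\to\infty$. Their Student statistic therefore converges to $T^{(\kappa)}$.

Fix $\omega'\in(\omega,0.083]$ and apply Lemma~\ref{lem_bs} conditionally on the scales. The Student critical values tend to $t_{\omega'}$, so the portmanteau theorem gives $\PP(|T^{(\kappa)}|>t_{\omega'})\le\omega'$. By Theorem~\ref{thm_main}(ii),
\[
\limsup_n\PP(|T_n|>t_\omega)\le\PP(|T^{(\kappa)}|\ge t_\omega)\le\omega' .
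\]
Now let $\omega'\downarrow\omega$. \qed

\subsection{Proof of Theorem~\ref{thm_flip}}

Set $S_n^{(0)}=S_n$ and $\varsigma_{m,0}=1$. Let $r\ge1$. Averaging over the signs alone, the second moment of $\sum_m\varsigma_{m,r}(U_m-\hat U_m)$ is $\sum_m|U_m-\hat U_m|^2$. That of $\sum_m\varsigma_{m,r}\ell_m/n$ is $O(n^{-1/\zeta})$. With \eqref{eq_dec} and $S_n=O_\PP(a_n)$, we obtain
\[
S_n^{(r)}=\sum_m\varsigma_{m,r}\hat U_m+o_\PP(a_n),\qquad r=0,\ldots,J.
\]
Sort the batches into $2^J$ classes by their pattern $(\varsigma_{m,1},\ldots,\varsigma_{m,J})$. By Chebyshev's inequality and \eqref{eq_blocks}, the total length $n'$ of each class satisfies $n'/n\to2^{-J}$ in probability. Given the signs, the sums of the $\hat U_m$ over the classes are independent. Each has the law of the decoupled sum for a partition of $\{1,\ldots,n'\}$ into at most $M_n$ intervals. By Lemma~\ref{lem_dec} and Theorem~\ref{thm_avg}(i), these sums divided by $a_n$ converge jointly to independent copies of $2^{-J/\kappa}Z$. Thus $(S_n^{(r)}/a_n)_{r=0}^J\Rightarrow(Y_r)_{r=0}^J$, where
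\[
\EE\exp\Big(\ii\sum_{r=0}^Jv_r^\top Y_r\Big)=\exp\Big\{-\EE\,\Psi\Big(v_0+\sum_{r=1}^J\varsigma_{1,r}v_r\Big)\Big\}.
\]
Since $\Psi$ is even, attaching an independent sign to $v_0$ does not change the right side. Hence $Y_0,\ldots,Y_J$ are exchangeable.

By continuity, positivity and homogeneity, $\Psi(v)\ge c|v|^\kappa$, so $Z$ has a density. The pair $(Y_0,Y_1)$ has the law of $2^{-1/\kappa}(Z+Z',Z-Z')$, where $Z'$ is an independent copy of $Z$, and so it has a density too. The level sets of a nonzero seminorm are Lebesgue-null. Therefore the values $\mathsf N(Y_r)$ are a.s.\ distinct, and the rank of $\mathsf N(Y_0)$ among them is uniform on $\{1,\ldots,J+1\}$. The coverage probability converges to the probability that this rank is at most $j$. \qed

\end{appendices}

\end{document}
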